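\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\dns}{\mathrm{dns}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fair Near Neighbors: Cheaper by the Dozen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of drawing many fair near neighbors of the same query. Known LSH based data-structures return a uniformly random neighbor in roughly the time $n^\rho$ of a $c$-approximate near neighbor query, and they pay this price again for every further sample.

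We show that for $c\ge3$ it suffices to pay once. In any metric space with a monotone LSH family, one can draw $k$ independent and exactly uniform samples from an approximate neighborhood in $\tO(n^\rho+k)$ expected time, using $\tO(n^{1+\rho})$ space. For the exact neighborhood, $k$ is multiplied by the local density. Up to a factor of $n^\eps$, the same holds with the data-dependent exponents $\rho=1/(2c^2-1)$ in Euclidean space and $\rho=1/(2c-1)$ in Hamming space.

For algorithms that sample from a union of precomputed sets, the constant $3$ is tight. For every $c<3$ there are metric spaces with monotone LSH in which they need $n^{\Omega(1)}$ draws per sample, even with any fixed polynomial space.
\end{abstract}

\section{Introduction}

Let $P$ be a set of $n$ points in a metric space, let $N(q,r)$ be the set of points of $P$ within distance $r$ of a query $q$, and let $n(q,r)=|N(q,r)|$. If this neighborhood is not empty, Locality Sensitive Hashing (LSH) \cite{IM98} finds a point of $N(q,cr)$ in $\tO(n^\rho)$ time, using $\tO(n^{1+\rho})$ space, where $\rho<1$ depends on $c$. Its answers favor the points closest to the query.

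Har-Peled and Mahabadi \cite{HM19}, and independently Aum\"uller, Pagh and Silvestri \cite{APS20}, asked for a \emph{fair} answer, which is a uniformly random neighbor. The former sample almost uniformly from a set lying between $N(q,r)$ and $N(q,cr)$ in $\tO(n^\rho)$ time. For $N(q,r)$ itself, the best bound we know of is $\tO(n^\rho+\dns(q))$ \cite{APS20,AHM22} (see also \cite{AHKO26}), where
\[
  \dns(q)=\frac{n(q,cr)}{\max\{1,n(q,r)\}}
\]
is the local density. These bounds are per sample, so $k$ samples cost $kn^\rho$. Here we ask whether the second fair neighbor has to be as expensive as the first.

\paragraph{When one sample is not enough.}
Several of the uses suggested in \cite{HM19} call for many samples from one neighborhood.
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item Estimating, to within $\pm\eps$, the fraction of the neighbors that have some property takes about $\eps^{-2}$ samples.
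\item A classifier that lets random neighbors vote needs many votes to suppress noise.
\end{enumerate}
For this reason, range sampling in low dimensions aims at query times such as $O(\log n+k)$ \cite{HQT14,AP19}. The high dimensional analog is $\tO(n^\rho+k)$.

\paragraph{The trouble with duplicates.}
A query inspects about $n^\rho$ buckets. A point at distance $r$ appears in about one of them, while a point next to $q$ appears in nearly all. If there are equally many points of both kinds, then half of the samples have to come from an $n^{-\rho}$ fraction of the bucket entries.

Duplicates were studied before for the task of listing the whole neighborhood. Arthur and Oudot \cite{AO10} and Aum\"uller et al.\ \cite{ACPS18} flatten the collision probability near the query, which increases the exponent. The near-linear space filters of \cite{APS20} also avoid duplicates at the price of a larger exponent. Ahle, Aum\"uller and Pagh \cite{AAP17} adapt the parameters to the query. They list $t$ points in $O(t(n/t)^\rho)$ time, and get close to $O(n^\rho+t)$ for some families that support multi-probing. Listing, however, pays for the entire neighborhood, which can be much larger than $k$.

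\subsection{Results}

All our samples are exactly uniform and independent, and $k$ need not be known in advance. Query times are in expectation.
\begin{enumerate}[label=(\Roman*),itemsep=2pt]
\item \textbf{Approximate neighborhood.} For $c\ge3$ and any LSH family whose collision probability is a non-increasing function of the distance, we draw $k$ samples in $\tO(n^\rho+k)$ time, using $\tO(n^{1+\rho})$ space. See Theorem~\ref{thm:lsh}.

\item \textbf{Exact neighborhood.} The same data-structure draws $k$ samples from $N(q,r)$ in $\tO(n^\rho+k\,(1+\dns(q)))$ time.

\item \textbf{Euclidean and Hamming spaces.} Up to a factor of $n^\eps$, both bounds hold with the exponents of optimal data-dependent hashing \cite{AR15}, which are $1/(2c^2-1)$ and $1/(2c-1)$, respectively. See Theorem~\ref{thm:euclid}.

\item \textbf{Below three.} For $1<c<3$ the data-structures still work, at a cost of $n^\sigma$ per sample, where $\sigma$ decreases from $\rho$ to $0$ as $c$ goes from $1$ to $3$. In general, a polynomial cost is unavoidable for algorithms that sample from a union of precomputed sets, as ours and those of \cite{HM19} do. See Theorem~\ref{thm:lower}.
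\end{enumerate}
The improvement has a price in preprocessing, which now includes $O(n^2)$ distance computations.

\subsection{Data-structure: Cover the neighborhood or dilute it}

Suppose that $c=3$, that the query has $\Lambda$ buckets, and that $t=n(q,r)$. By monotonicity, only the $t$ near points can appear in many buckets, and they account for at most $\Lambda t$ entries.

Order $P$ randomly, and let the $i$th point store up to $n\Lambda/i$ points within distance $2r$ of itself. This takes only a logarithmic factor more space than the hash tables. The first near point of $q$ has $i\approx n/t$, so its list has room for about $\Lambda t$ points, all of them in $N(q,3r)$. If the list is not full, then it \emph{covers} $N(q,r)$, and we sample from it directly. If it is full, then we add it to the buckets. It contains as many distinct acceptable points as there are duplicates, so it \emph{dilutes} them, and rejection sampling becomes efficient.

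Two difficulties remain. The first near point might be hard to find, but we show that in this case the buckets are diluted already. We also have to recognize a duplicate without looking at all the buckets, and for this we arrange the buckets in a tree.

Sorting buckets by random ranks is taken from \cite{APS20}, and deleting rejected entries on the fly from \cite{HM19}. Accepting only the first copy of an element goes back to Karp and Luby \cite{KL83}. Giving longer lists to rarer points is in the spirit of distance oracles \cite{TZ05}.

\subsection{Paper organization}

Section~\ref{sec:prelim} has the definitions. Section~\ref{sec:ds} presents the sampler for an abstract tree of buckets, and Section~\ref{sec:trees} constructs such trees. The lower bound is in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Neighborhoods and samples.}
Let $(\mathcal M,\dist)$ be a metric space containing $P$. Queries come from a set $\mathcal Q\subseteq\mathcal M$, which is usually all of $\mathcal M$. We fix $r>0$ and $c>1$, and set
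\[
  s=\min\{r,\ (c-1)r/2\}.
\]
Thus $r+2s\le cr$, and $s=r$ if $c\ge3$. An \emph{outlier} is a point of $P$ outside $N(q,cr)$.

We fix an arbitrary constant $C\ge4$. \emph{High probability} means probability $1-O(n^{-C})$, for any fixed query. Computing a distance or a hash value takes unit time, and $\tO$ hides factors polylogarithmic in $n$.

\begin{definition}
A data-structure \emph{samples from an approximate neighborhood} if, once built, it associates with every query $q$ a set $S\subseteq N(q,cr)$, and on request it outputs independent uniform points of $S$, or reports that $S$ is empty. With high probability over the preprocessing, $S$ must contain $N(q,r)$. It \emph{samples from the exact neighborhood} if in addition $S\subseteq N(q,r)$.
\end{definition}

Our queries use fresh random bits and do not modify the data-structure. So, given the data-structure, the samples are also independent across queries.

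\paragraph{Monotone LSH.}
A distribution over hash functions is \emph{monotone} if every $q\in\mathcal Q$ and $x\in P$ collide with probability $\pi(\dist(q,x))$, for a non-increasing function $\pi$. Bit sampling \cite{IM98} and random projections \cite{DIIM04} are examples. Let $p_0=\pi(s)$ and $p_1=\pi(r)$, and let $p_2<p_1$ satisfy $\max\{1/n,\pi(cr)\}\le p_2\le1/2$. The last inequality can be arranged by concatenating functions. Put
\[
  \rho=\frac{\ln(1/p_1)}{\ln(1/p_2)},\qquad
  \sigma=\frac{\ln(p_0/p_1)}{\ln(1/p_2)}.
\]
An exponent of the form of $\sigma$ appears in \cite{AO10}. Note that $\sigma=0$ for $c\ge3$.

\paragraph{Tail bound.}
We use the following standard form of Chernoff's inequality.
\begin{lemma}\label{lem:chernoff}
If $X$ is a sum of independent random variables with values in $[0,1]$, and $\Ex X\le\mu$, then $\Pr[X\ge6\mu]\le2^{-6\mu}$.
\end{lemma}

\section{Data-structure: Sampling from overlapping buckets}\label{sec:ds}

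\paragraph{The setting.}
A \emph{bucket tree} is a rooted ordered tree in which each node $v$ holds a nonempty set $P_v\subseteq P$, contained in the set of its parent. We assume throughout that $\sum_v|P_v|=O(n^4)$. A query $q$ \emph{visits} a subtree containing the root, and some leaves of this subtree are its \emph{buckets}. An \emph{entry} is a pair $(v,x)$, where $v$ is a bucket and $x\in P_v$. The \emph{load} $\ell(x)$ is the number of visited nodes that contain $x$.

\begin{definition}\label{def:tree}
A random bucket tree has \emph{parameters} $(\Lambda,\Delta,\beta,D)$, all at least $1$, if the following holds for every query $q$. Given a visited node, one can list its visited children, and decide whether it is a bucket, in $\tO(\Delta)$ time. With high probability:
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item At most $\Lambda$ nodes are visited.
\item Every point of $N(q,r)$ is in some bucket.
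\item $\ell(x)\le\beta$ if $\dist(q,x)>r$, and $\ell(x)\le\beta D$ if $\dist(q,x)>s$.
\end{enumerate}
Finally, there is a random variable $F\ge0$, determined by the tree and $q$, such that always:
\begin{enumerate}[label=(T\arabic*),start=4]
\item The entries of outliers outnumber the other entries by at most $F$. Moreover, $\Ex F\le\Lambda$.
\end{enumerate}
\end{definition}

The points within distance $s$ of $q$ may have load as large as $\Lambda$. Our goal is a sampler whose cost per sample does not depend on $\Lambda$.

\subsection{Uniform sampling via lazy deletion}

Consider $g$ arrays, of total length $n^{O(1)}$, whose entries are either \emph{valid} or \emph{invalid}. Deciding which requires a test, which takes at least unit time. In each round, the algorithm draws a uniformly random entry among those not yet deleted, and tests it unless it was tested before. It outputs the entry if it is valid, and deletes it otherwise.

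\begin{lemma}\label{lem:lazy}
Let $V$ be the number of valid entries, and let $W$ be the total time needed to test every entry once. The algorithm outputs $k$ independent uniform valid entries, or finds that $V=0$, in $\tO(g+k+W\min\{1,k/V\})$ expected time.
\end{lemma}
\begin{proof}
Number the entries consecutively, using prefix sums of the lengths. To delete an entry, swap it with the last undeleted one, and record the swap in a temporary dictionary. A round then takes $\tO(1)$ time besides the test. Valid entries are never deleted, so every output is uniform among them, whatever happened earlier.

Each entry is tested at most once, which settles the case $V=0$. Otherwise, consider the search for one output, and an undeleted entry $e$. It is drawn in this search only if it is drawn before all the other valid entries. By symmetry, this has probability at most $1/V$. So $e$ is tested with probability at most $\min\{1,k/V\}$. Every round either produces an output or performs a test, and the bound follows.
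\end{proof}

\subsection{Detecting duplicates via a walk in the tree}

An entry $(v,x)$ is \emph{first} if $v$ is the leftmost bucket containing $x$.

\begin{lemma}\label{lem:first}
One can test whether an entry is first, so that testing each entry of a point $x$ once takes $\tO(\Delta\,\ell(x))$ time in total.
\end{lemma}
\begin{proof}
The visited nodes containing $x$ form a tree with $\ell(x)$ nodes, and the buckets containing $x$ are leaves of it. Walk backward from $v$ along the depth-first tour of this tree, until reaching another bucket or the start of the tour. The entry is first exactly in the latter case. A step lists the visited children of a node and checks which of them contain $x$, so it takes $\tO(\Delta)$ time. The walks from different buckets use disjoint parts of the tour, which has fewer than $2\ell(x)$ steps.
\end{proof}

\subsection{Handling the innermost points}

\paragraph{Preprocessing.}
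Independently of the tree, give the points independent uniform priorities in $[0,1]$. The \emph{rank} of a point is its position in increasing order of priority. A point $x$ of rank $i$ stores a list $G_x$ of
\[
  \min\{\,n(x,r+s),\ \lceil n\Lambda/i\rceil\,\}
\]
arbitrary points of $N(x,r+s)$. It also records whether the list is \emph{complete}, that is, equal to $N(x,r+s)$. The lists take $O(n\Lambda\log n)$ space, and $O(n^2)$ distance computations. All the sets $P_v$ and $G_x$ are stored as arrays sorted by rank, so membership is decided by binary search.

\paragraph{Query processing.}
Let $U$ be the set of points in the buckets of $q$ that are not outliers. This set is never computed explicitly.
\begin{enumerate}[label=(\Roman*),itemsep=2pt]
\item Compute the visited subtree and the buckets.
\item Using a heap, scan the entries in increasing rank, for at most $\lceil18C\Lambda\ln n\rceil+1$ steps. If the scan meets a point within distance $s$ of $q$, then the first such point $z$ is the \emph{anchor}, and $G=G_z$. Otherwise $G=\emptyset$.
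\item If there is an anchor and its list is complete, apply Lemma~\ref{lem:lazy} to the single array $G$, with all entries valid. Here $S=G$.
\item Otherwise, apply Lemma~\ref{lem:lazy} to $G$ and the buckets. The entries of $G$ are valid. An entry $(v,x)$ is valid if $x$ is not an outlier, $x\notin G$, and the entry is first, checked in this order. Here $S=G\cup U$.
\end{enumerate}
To sample from the exact neighborhood, we also declare invalid all entries of points outside $N(q,r)$.

For the analysis, let
\[
  I=U\cap N(q,s),\qquad t=|I|,\qquad A=\sum_{x\in U\setminus I}\ell(x).
\]
Under (T1), the total load of $I$ is at most $\Lambda t$. The next lemma charges it to other quantities.

\begin{lemma}[Cover or dilute]\label{lem:dilute}
Fix a tree satisfying (T1). With high probability over the priorities, either there is an anchor with a complete list, or
\[
  \Lambda t\le A+F+6C|G|\ln n.
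\]
\end{lemma}
\begin{proof}
Assume that $\Lambda t>A+F$, as otherwise we are done. In particular $t\ge1$. The points of $U$ have at most $A+\Lambda t$ entries. By (T4), the points outside $I$, including the outliers, have at most $A+(A+\Lambda t+F)\le3\Lambda t$ entries.

Call a point \emph{early} if its priority is at most $(C\ln n)/t$. Each of the following fails with probability at most $n^{-C}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Some point of $I$ is early. This is immediate from $|I|=t$.
\item At most $6C(n/t)\ln n$ points are early. This is Lemma~\ref{lem:chernoff} with $\mu=C(n/t)\ln n\ge C\ln n$.
\item The early points outside $I$ have at most $18C\Lambda\ln n$ entries. Indeed, a point has at most $\Lambda$ entries, so after dividing by $\Lambda$, Lemma~\ref{lem:chernoff} applies with $\mu=3C\ln n$.
\end{enumerate}
By (i) and (iii), the scan reaches the point $z$ of lowest rank in $I$. By (i) and (ii), its rank is at most $6C(n/t)\ln n$. So $G_z$ is either complete or has at least $\Lambda t/(6C\ln n)$ points.
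\end{proof}

\begin{theorem}\label{thm:main}
Given a random bucket tree with parameters $(\Lambda,\Delta,\beta,D)$, and $O(n\Lambda\log n)$ additional space, one can draw $k$ samples from an approximate neighborhood in $\tO\bigl(\Delta(\Lambda+k\beta D)\bigr)$ expected time. For the exact neighborhood, the expected time is $\tO\bigl(\Delta(\Lambda+k\beta(D+\dns(q)))\bigr)$.
\end{theorem}
\begin{proof}
For an anchor $z$, the triangle inequality gives
\[
  N(q,r)\subseteq N(z,r+s)\subseteq N(q,r+2s)\subseteq N(q,cr).
\]
Hence $S\subseteq N(q,cr)$. Also $N(q,r)\subseteq S$, by the above in step (III), and by (T2) in step (IV). Every point of $S$, or of $S\cap N(q,r)$ in the exact version, has exactly one valid entry. So the samples are independent and uniform.

The time is always $\tO(\Delta n^4+k)$, so events of probability $O(n^{-C})$ can be ignored. Assume then (T1)--(T3) and the conclusion of Lemma~\ref{lem:dilute}. Steps (I) and (II) take $\tO(\Delta\Lambda)$ time. In step (IV) there are at most $|G|+2(A+\Lambda t)+F$ entries, and only the points of $U$ reach the test of Lemma~\ref{lem:first}. By (T3), we have $A\le\beta|S|+\beta D\,n(q,r)$. The total time of the tests is therefore
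\[
  W=\tO\bigl(\Delta(|G|+A+\Lambda t+F)\bigr)
   =\tO\bigl(\Delta F+\Delta\beta(|S|+D\,n(q,r))\bigr),
\]
where the second equality uses Lemma~\ref{lem:dilute} and $|G|\le|S|$. The last bound also holds in step (III), where $W=O(|S|)$. By Lemma~\ref{lem:lazy}, the sampling takes expected time
\[
  \tO\bigl(\Lambda+k+\Delta F+\Delta\beta(|S|+D\,n(q,r))\min\{1,k/V\}\bigr).
\]
Recall that $\Ex F\le\Lambda$. For the approximate neighborhood, $V=|S|\ge n(q,r)$. For the exact one, $V=n(q,r)$ and $|S|\le n(q,cr)$. Both bounds follow.
\end{proof}

\begin{remark}\label{rem:draws}
The factor $\Delta$ comes only from moving in the tree. Charging one unit per test, the same calculation shows that the expected number of \emph{draws} for the approximate neighborhood is $\tO(\Lambda+k\beta D)$.
\end{remark}

\section{Many fair neighbors for the price of one}\label{sec:trees}

It remains to construct bucket trees in which the points beyond distance $r$ have small load.

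\subsection{Any monotone LSH}

We let the hash tables share their hash functions along a tree, so that the collisions of a point at distance $r$ form a critical branching process. Christiani and Pagh \cite{CP17} use a branching process in a similar way.

\paragraph{Construction.}
Let $h=\lceil\ln n/\ln(1/p_2)\rceil=O(\log n)$. For $0\le i\le h$, let $w_i$ be the power of two in $[p_1^{-i},2p_1^{-i})$. A \emph{skeleton} is a tree of height $h$ in which each node at depth $i-1$ has $b_i=w_i/w_{i-1}\le2/p_1$ children. Each edge carries an independent hash function. We take $J=\lceil(C+1)(h+1)\ln n\rceil$ independent skeletons.

A skeleton node partitions $P$ according to the values of the functions on the path leading to it. The nonempty classes of these partitions are the nodes of the bucket tree, and we add a common root. A query visits the classes that agree with its own hash values, which are found by dictionary lookups. The visited classes of the skeleton leaves are its buckets.

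\begin{lemma}\label{lem:forest}
This bucket tree has parameters $\Lambda=\tO(p_1^{-h})$, $\Delta=\tO(1/p_1)$, $\beta=O(\log^3n)$ and $D=(p_0/p_1)^h$. It uses $O(n\Lambda)$ space.
\end{lemma}
\begin{proof}
Set $\Lambda=1+J(h+1)w_h$. Then (T1), and the bounds on $\Delta$ and on the space, are clear. Since $p_1^{-h}\le n^2$, the total size is $O(n^4)$. For (T4), let $F$ be the number of entries of outliers, so that $\Ex F\le Jw_h\cdot np_2^h\le\Lambda$.

Fix $x\in P$, and call an edge \emph{open} if $x$ and $q$ collide on it. Edges are open independently, with probability $p=\pi(\dist(q,x))$. The load $\ell(x)$ is one plus the number of skeleton nodes joined to their roots by open paths.

For (T2) we have $p\ge p_1$, and by coupling we may assume $p=p_1$. Let $X$ count the leaves of one skeleton that have open paths, so $\Ex X=w_hp^h$. At most $w_h^2/w_i$ ordered pairs of leaves have their lowest common ancestor at depth $i$. As $w_ip^i\ge1$,
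\[
  \Ex X^2\le\sum_{i=0}^h\frac{w_h^2}{w_i}\,p^{2h-i}\le(h+1)(\Ex X)^2.
\]
Thus $\Pr[X>0]\ge1/(h+1)$, and all $J$ skeletons miss $x$ with probability at most $n^{-C-1}$.

For (T3), let $M=2$ if $\dist(q,x)>r$, and let $M=2D$ if $s<\dist(q,x)\le r$. In both cases $\prod_{l=i+1}^j b_lp\le2(p/p_1)^{j-i}\le M$ for all $i\le j$. Let $Z_i$ count the nodes reachable by open downward paths from a given node of depth $i$, itself included. Put $\lambda=1/(e(h+1)^2M)$ and $\psi_i=\ln\Ex e^{\lambda Z_i}$. Then $\psi_h=\lambda$, and
\[
  \psi_i=\lambda+b_{i+1}\ln\bigl(1+p(e^{\psi_{i+1}}-1)\bigr)
  \le\lambda+b_{i+1}p\,(e^{\psi_{i+1}}-1).
\]
Since $e^y-1\le y(1+y)$ for $y\in[0,1]$, downward induction on $i$ gives
\[
  \psi_i\le\lambda\sum_{j=i}^h\Bigl(1+\frac1{h+1}\Bigr)^{j-i}\prod_{l=i+1}^jb_lp
  \le\lambda(h+1)eM=\frac1{h+1}.
\]
By Markov's inequality for $e^{\lambda(\ell(x)-1)}$, except with probability $n^{-C-1}$,
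\[
  \ell(x)-1\le\frac{J/(h+1)+(C+1)\ln n}{\lambda}=O(M\log^3n).
\]
A union bound over $x$ completes the proof.
\end{proof}

Since $p_1^{-h}\le n^\rho/p_1$ and $D\le n^\sigma/p_1$, Theorem~\ref{thm:main} implies the following.

\begin{theorem}\label{thm:lsh}
Given a monotone LSH family, one can preprocess $P$ into $\tO(n^{1+\rho})$ space, so that $k$ samples from an approximate neighborhood take $\tO(n^\rho+kn^\sigma)$ expected time. For the exact neighborhood, they take $\tO(n^\rho+k(n^\sigma+\dns(q)))$ expected time. For $c\ge3$ we have $\sigma=0$. Here $\tO$ also hides a polynomial in $1/p_1$, which is a constant for the usual families.
\end{theorem}

\subsection{Euclidean and Hamming spaces}

Let $P\subseteq\mathbb R^d$, scale so that $r=1$, and count an operation on vectors as one step. The construction works for any $s\in(0,1]$. It is a variant of the data-dependent trees of Andoni et al.\ \cite{AINR14,AR15,ALRW17}, and the outer hashing, the removal of dense caps and the Gaussian filters are theirs. We need guarantees on the loads and the outliers that are not stated there, so we give a full proof.

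\paragraph{Constants.}
Fix a sufficiently small $\delta>0$, and let $n$ be large. By concatenating $O(\log n)$ functions of \cite{DIIM04}, one gets a constant $R=R(\delta)\ge1$ and an \emph{outer} hash family. Its collision probability is at least $2n^{-\delta}$ up to distance $1$, and at most $n^{-2}$ beyond distance $R/2$. Set
\[
  \alpha=1-\frac{1+\delta}{c^2-2\delta},\quad
  \gamma=\frac\delta c,\quad \xi=\frac{\gamma^2}2,\quad
  m=\Bigl\lceil\frac{R^4}{\xi^2}\Bigr\rceil,\quad
  \omega=\frac{R^2}m,\quad K=\Bigl\lceil\frac m\delta\Bigr\rceil .
\]
Note that $0<\alpha<1$ and $\omega\le\xi^2/R^2<\xi<\delta$. Finally, let $\tau=n^{-1/K}\le1/2$.

\begin{definition}
A set $X$ is a \emph{shell} with center $o$ and level $i\in\{1,\dots,m\}$ if $(i-1)\omega\le\|x-o\|^2\le i\omega$ for all $x\in X$. It is \emph{spread} if, for every unit vector $u$, at most $\tau|X|$ of its points satisfy $\ip{x-o}{u}>\gamma$.
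\end{definition}

\begin{lemma}\label{lem:split}
In polynomial time, a shell can be partitioned into a spread shell (possibly empty) with the same center and level, and $O(\tau^{-1}\log n)$ shells of lower level.
\end{lemma}
\begin{proof}
Assume $o=0$, and let $X$ be the set of remaining points. While some $y\in X$ has a cluster $\{x\in X:\ip xy\ge\xi\}$ of size at least $(\tau\xi/R^2)|X|$, remove this cluster. There are $O(\tau^{-1}\log n)$ removals, and none if $i=1$, because $\omega<\xi$. A point $x$ of the cluster satisfies
\[
  \|x-(\xi/R^2)y\|^2\le i\omega-2\xi^2/R^2+\xi^2/R^2\le(i-1)\omega .
\]
So the cluster splits into at most $m$ shells of lower level, centered at $(\xi/R^2)y$.

Suppose that at the end $Y=\{x\in X:\ip xu>\gamma\}$ has more than $\tau|X|$ points. The mean of $Y$ has norm larger than $\gamma$. Hence, for some $y\in Y$, the average of $\ip xy$ over $x\in Y$ exceeds $\gamma^2=2\xi$. These products are at most $R^2$, so at least a $\xi/R^2$ fraction of them are at least $\xi$. The cluster of $y$ could then be removed, a contradiction.
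\end{proof}

\paragraph{Filters.}
A \emph{filter} is a standard Gaussian vector $z\in\mathbb R^{d+2}$. A unit vector $u$ \emph{passes} it if $\ip zu\ge\zeta$, where $\zeta^2=(2/K)\ln n$. Let $\Phi(\lambda)$ be the probability that two unit vectors with inner product $\lambda$ both pass. We use two standard facts. The function $\Phi$ is non-decreasing (Slepian's inequality), and $\Phi(\lambda)=e^{-(1+o(1))\zeta^2/(1+\lambda)}$ for fixed $\lambda\in[0,1]$ as $\zeta\to\infty$. Let $B=\lceil(C+2)\ln n/\Phi(\alpha)\rceil\le n^{2/K+o(1)}$ and $f(\lambda)=B\,\Phi(\lambda)$. Then
\begin{equation}\label{eq:f}
  f(\lambda)^K=n^{\chi(\alpha)-\chi(\lambda)+o(1)},
  \qquad\text{where }\chi(\lambda)=\frac{1-\lambda}{1+\lambda}.
\end{equation}
Write $\varrho(y)=\chi(1-1/y^2)=1/(2y^2-1)$. We have $\chi(\alpha)=\varrho(c)+O(\delta)$, with a constant that depends only on $c$.

\paragraph{Construction.}
Take $\lceil(C+1)n^\delta\ln n\rceil$ outer hash functions, and discard their classes of diameter larger than $R$. Split every other class into at most $m$ shells, centered at one of its points. These shells are the children of the root. They are \emph{raw} nodes with \emph{counter} $0$. The tree continues as follows, omitting empty nodes.
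\begin{itemize}[itemsep=2pt]
\item A raw node with counter $K$ is a leaf. Any other raw node is partitioned by Lemma~\ref{lem:split}. Its children are one \emph{spread} node and several raw nodes of lower level, all with the same counter as their parent.
\item A spread node with center $o$ and level $i$ sets $a=\sqrt{i\omega}$, and maps each of its points to the unit vector
\[
  \hat x=\Bigl((x-o)/a,\ \sqrt{1-\|x-o\|^2/a^2},\ 0\Bigr).
\]
It draws $B$ fresh filters. Each filter defines a raw child, which holds the points $x$ for which $\hat x$ passes. The child has the same center and level, and its counter is larger by one.
\end{itemize}

\paragraph{Query processing.}
The query visits the shells of its own outer classes, and all the children of a visited raw node. A visited raw node with counter $K$ is a bucket. At a visited spread node, let $b=\|q-o\|$. If $a^2+b^2<c^2-2\delta$, then the node is a bucket. Otherwise, by the choice of $\alpha$,
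\begin{equation}\label{eq:theta}
  \theta:=(a^2+b^2-1-\delta)/2\ \ge\ \alpha(a^2+b^2)/2\ \ge\ \alpha ab .
\end{equation}
The query then visits the children whose filters are passed by the unit vector
\[
  \hat q=\Bigl(\tfrac{\alpha a}{\theta}(q-o),\ 0,\ \sqrt{1-(\alpha ab/\theta)^2}\Bigr).
\]

\begin{lemma}\label{lem:corr}
Consider a visited spread node. If it is a bucket, then at most half of its points are outliers. Otherwise, its points satisfy the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\|x-q\|\le1$, then $\ip{\hat x}{\hat q}\ge\alpha$.
\item If $\|x-q\|>y$, where $0<y\le1$, then $\ip{\hat x}{\hat q}\le1-y^2/c^2$.
\item All but a $\tau$ fraction of them have $\ip{\hat x}{\hat q}\le2\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $2\ip{x-o}{q-o}=\|x-o\|^2+b^2-\|x-q\|^2$, and $a^2-\delta\le\|x-o\|^2\le a^2$. In a bucket $b<c$, and an outlier has $\ip{x-o}{o-q}>\delta>\gamma b$. So the outliers form at most a $\tau$ fraction.

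Otherwise, $\ip{\hat x}{\hat q}=(\alpha/\theta)\ip{x-o}{q-o}$. In case (i), $\ip{x-o}{q-o}\ge\theta$. In case (ii), $\ip{x-o}{q-o}\le\theta+(1+\delta-y^2)/2$, so \eqref{eq:theta} gives
\[
  \ip{\hat x}{\hat q}\le\alpha+\frac{1+\delta-y^2}{c^2-2\delta}
  =1-\frac{y^2}{c^2-2\delta}\le1-\frac{y^2}{c^2}.
\]
For (iii), all but a $\tau$ fraction have $\ip{x-o}{q-o}\le\gamma b$. For these, $\ip{\hat x}{\hat q}\le2\gamma b/(a^2+b^2)\le2\gamma$, since $a^2+b^2\ge1$.
\end{proof}

\begin{lemma}\label{lem:euclid}
This bucket tree has parameters $\Lambda=n^{\varrho(c)+O(\delta)}$, $\Delta=n^{O(\delta)}$, $\beta=n^{O(\delta)}$ and $D=n^{\varrho(c)-\varrho(c/s)}$. Its expected space is $n^{1+\varrho(c)+O(\delta)}$. The constants in $O(\delta)$ depend only on $c$.
\end{lemma}
\begin{proof}
A path from the root has fewer than $m$ steps that lower the level, and at most $K$ filter steps. Each of its other steps leaves the root or enters a spread node. So the height is constant. The bound on $\Delta$ holds because $\tau^{-1}$ and $B$ are $n^{O(\delta)}$.

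Raw nodes partition their sets. Thus a point lies in at most $n^{\delta+o(1)}B^K\le n^3$ nodes, and in $n^{\delta+o(1)}f(1)^K$ nodes in expectation. A node stores at most $B$ filters, so the space bound follows from \eqref{eq:f}.

\emph{(T1) and (T3).} Expose the filters from the top down. At a visited spread node that is not a bucket, $\hat q$ passes at most $6f(1)$ filters. If $x$ is a point of this node at distance more than $y\in\{s,1\}$ from $q$, then at most $6f(1-y^2/c^2)$ filters are passed by both $\hat x$ and $\hat q$. Indeed, these values of $f$ are at least $f(\alpha)\ge(C+2)\ln n$. So Lemmas~\ref{lem:chernoff} and~\ref{lem:corr}(ii) give all these $O(n^4)$ bounds simultaneously, with high probability.

There are $O(1)$ possible sequences of step types along a path. The step from the root has $n^{\delta+o(1)}$ visited choices, and the steps that lower the level have $n^{m/K+o(1)}\le n^{\delta+o(1)}$ choices altogether. By \eqref{eq:f}, at most $n^{2\delta+\chi(\alpha)+o(1)}$ nodes are visited. Similarly, a point at distance more than $y$ has load at most $n^{2\delta+\chi(\alpha)-\varrho(c/y)+o(1)}$.

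\emph{(T2).} Let $\|x-q\|\le1$. For one outer function, with probability at least $2n^{-\delta}-1/n\ge n^{-\delta}$, the class of $q$ contains $x$ and no point farther than $R/2$ from $q$. So, except with probability $n^{-C-1}$, some visited child of the root contains $x$. Follow $x$ down from there. By Lemma~\ref{lem:corr}(i), at each of the at most $K$ filter steps, some filter is passed by both $\hat x$ and $\hat q$, except with probability $n^{-C-2}$. Hence $x$ reaches a bucket, and we take a union bound over $x$.

\emph{(T4).} By Lemma~\ref{lem:corr}, we can take $F$ to be the total size of the buckets with counter $K$. Let $Y_j$ be the total size of the visited nodes created by a $j$th filter step, so $F=Y_K$. Let $Y_0\le n^{1+\delta+o(1)}$ be the total size of the visited children of the root. For $j<K$, the visited spread nodes with counter $j$ have total size $Y_j$. Lemma~\ref{lem:corr}(iii) therefore gives $\Ex Y_{j+1}\le(f(2\gamma)+\tau f(1))\,\Ex Y_j$. Since $\chi(2\gamma)\ge1-4\gamma$ and $\tau^K=1/n$, we get $\Ex F\le n^{\chi(\alpha)+\delta+4\gamma+o(1)}$.
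\end{proof}

\begin{theorem}\label{thm:euclid}
Fix $c>1$ and $\eps>0$. Let $\rho(y)=1/(2y^2-1)$ for the Euclidean space $\mathbb R^d$, and let $\rho(y)=1/(2y-1)$ for the Hamming cube $\{0,1\}^d$. Let $\sigma=0$ if $c\ge3$, and $\sigma=\rho(c)-\rho\bigl(2c/(c-1)\bigr)$ otherwise. One can preprocess $P$ in polynomial time, into $O(dn^{1+\rho(c)+\eps})$ expected space, so that $k$ samples from an approximate neighborhood take expected time
\[
  O\bigl(dn^\eps(n^{\rho(c)}+kn^\sigma)\bigr).
\]
For the exact neighborhood, $n^\sigma$ is replaced by $n^\sigma+\dns(q)$.
\end{theorem}
\begin{proof}
In Euclidean space, combine Lemma~\ref{lem:euclid}, for $\delta$ small enough, with Theorem~\ref{thm:main}. On the cube, the Hamming distance is the square of the Euclidean one. We build the tree for the Euclidean radii $\sqrt s$, $\sqrt r$ and $\sqrt{cr}$. It satisfies Definition~\ref{def:tree} for the Hamming radii $s$, $r$ and $cr$, and we apply Theorem~\ref{thm:main} in the Hamming metric.
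\end{proof}

\section{Why three?}\label{sec:lower}

The constant $3$ came from the path that leads from the query to the anchor, and on to a point of its list. We show that it cannot be improved in the following model, which allows arbitrary sets in place of the buckets.

\begin{definition}
A \emph{union sampler} preprocesses $P$, possibly at random, into a family $\mathcal F$ of subsets. Given a query, it selects at most $g$ sets of $\mathcal F$. It then repeatedly names one of them, \emph{draws} a uniformly random element of it, and may delete this element from that set for the rest of the query. It can output only points that it has drawn. All other computation is free, and may use full knowledge of the metric space and of the query.
\end{definition}

The algorithms of \cite{HM19} and of Section~\ref{sec:ds} are union samplers. Consider a monotone family with $p_1\ge n^{-\rho}$ and $p_2=1/n$, so that $h=1$. For $c\ge3$, Lemma~\ref{lem:forest} and Remark~\ref{rem:draws} give a union sampler with $|\mathcal F|=\tO(n^{1+\rho})$ and $g=\tO(n^\rho)$ that makes $\tO(n^\rho+k)$ draws. No factor of $1/p_1$ is hidden in these bounds. For $c<3$ the situation is different.

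\begin{theorem}\label{thm:lower}
Fix $c\in(1,3)$, $\rho\in(0,1/2)$ and $a\ge1$. There is a $\delta>0$ such that, for infinitely many $n$, there are a finite metric space, sets $P$ and $\mathcal Q$ in it, and a monotone LSH family with $p_1\ge n^{-\rho}$ and $p_2=1/n$, for which the following holds. Let $k=\lfloor n^{1-\rho}\rfloor$. Every union sampler for the approximate neighborhood with $|\mathcal F|\le n^a$ and $g=o(k)$ needs, on some query, $\Omega(kn^\delta)$ expected draws to produce $k$ samples.
\end{theorem}

The instance is a product of set intersection problems. Sets that share a prescribed element tend to have larger intersections than typical intersecting sets do, a phenomenon familiar from communication complexity \cite{GW16}. In a product, this makes the typical neighbors rare in every large precomputed set.

\subsection{The instance}

Let $m$ be a large constant, depending on $a$ and $\rho$, and put $A=800m$ and $w=A^2$. Let $B\to\infty$, $L=(wA)^B$ and $n=\lceil L^{1/\rho}\rceil$. Then $\ln n\le4B\ln A/\rho$. The ground set is $\Omega=[B]\times[w]\times[A]$, and its $i$th \emph{block} $\Omega_i$ consists of the elements with first coordinate $i$.

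\paragraph{Points and queries.}
The points of $P$ are the graphs of $n$ functions $[B]\times[w]\to[A]$, any two of which agree in at most $2Bw/A$ places. Such functions exist, since two random functions violate this with probability at most $e^{-BA/3}<n^{-2}$, for $m$ large. The set $\mathcal Q$ is a disjoint copy of the family of all subsets of $\Omega$, and $\mathcal M=P\cup\mathcal Q$. For $q\in\mathcal Q$ and $x\in P$, the number of \emph{hits} in block $i$ is $|q\cap x\cap\Omega_i|$. Let $\kappa(q,x)$ be the product of these $B$ numbers.

\paragraph{The metric.}
Let $r=1$, $\eta=(3-c)/4$ and $E=\min\{c,2-2\eta\}\in(1,c]$. Two distinct points, or two distinct queries, are at distance $E$. For a query and a point, let
\[
  \dist(q,x)=\begin{cases}
    1-\eta+\eta/\kappa(q,x)&\text{if }\kappa(q,x)\ge1,\\
    1-\eta+E&\text{if }\kappa(q,x)=0.
  \end{cases}
\]
Any two such distances differ by at most $E$ and add up to at least $E$, so this is a metric. The first value is at most $1$, and the second exceeds $c$. Thus $N(q,r)=N(q,cr)$ is the set of points that are hit in every block.

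\paragraph{The hash family.}
Pick one uniformly random element from each block. All members of $\mathcal M$ that contain these $B$ elements get one common hash value, and each of the others gets a value of its own. Then $q$ and $x$ collide with probability $\kappa(q,x)/L$, which is a non-increasing function of their distance. We have $p_1=1/L\ge n^{-\rho}$, and pairs at distance more than $c$ never collide.

\subsection{The analysis}

Call a point \emph{thin} for $q$ if it is hit exactly once in at least $0.55B$ blocks. Let $\eps=e^{-B/100}$. A set $X\subseteq P$ is \emph{rich} for $q$ if it has at least $\max\{2m,\eps|X|\}$ thin points. A \emph{random query} contains each element of $\Omega$ independently with probability $1/w$.

\begin{lemma}\label{lem:rich}
A fixed set $X\subseteq P$ is rich for a random query with probability at most $n^{-a-2}$.
\end{lemma}
\begin{proof}
Fix $m$ distinct points. Call an element \emph{shared} if it belongs to at least two of them, and condition on which shared elements are in $q$. Each of these points has at most $2mBw/A=Bw/400$ shared elements. So, in all but $B/20$ blocks, it has $w'\ge0.95w$ unshared ones. In such a block, $q$ contains none of them with probability at most $e^{-0.95}<0.4$. It contains exactly one with probability
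\[
  \frac{w'}{w}\Bigl(1-\frac1w\Bigr)^{w'-1}\le\frac{w}{e(w-1)}<0.4 .
\]
So, whatever the shared elements contribute, the block has exactly one hit with probability at most $0.4$. A thin point needs this to happen in at least $B/2$ such blocks. By Hoeffding's inequality, this has probability at most $e^{-B/50}$. The unshared parts are disjoint, so all $m$ points are thin with probability at most $e^{-Bm/50}$.

A rich set contains at least $(\eps|X|/2)^m$ ordered $m$-tuples of distinct thin points. The expected number of such tuples is at most $|X|^me^{-Bm/50}$. By Markov's inequality, $X$ is rich with probability at most $(2e^{-B/100})^m\le e^{-Bm/200}$. This is at most $n^{-a-2}$ provided $m/200\ge4(a+2)\ln(800m)/\rho$, which holds for large $m$.
\end{proof}

\begin{lemma}\label{lem:query}
For every random family $\mathcal F$ of at most $n^a$ sets, there is a query $q$ such that $n(q,r)\ge n^{1-\rho}$, at least $90\%$ of the points of $N(q,r)$ are thin, and with probability at least $0.9$ no set of $\mathcal F$ is rich.
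\end{lemma}
\begin{proof}
A random query hits a given point in a given block with probability $\nu=1-(1-1/w)^w\in[0.63,0.64]$. Given that it does, there is exactly one hit with probability $(1-1/w)^{w-1}/\nu>0.57$. The blocks are independent. So a point is near with probability $\nu^B$, and given this, it is thin with probability $1-o(1)$.

Let $n'(q)$ count the near points that are not thin, and let $\phi(q)$ be the probability, over $\mathcal F$, that some set is rich for $q$. By Lemma~\ref{lem:rich}, $\Ex\phi(q)\le n^{-2}$. Since $n^\rho\ge(wA)^B$,
\[
  \Ex\bigl[n(q,r)-10n'(q)-10n\,\phi(q)\bigr]\ge(1-o(1))n\nu^B-10/n\ge n^{1-\rho}.
\]
A query for which the bracket is at least its expectation has all three properties, as $n(q,r)\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the query of Lemma~\ref{lem:query}. With probability at least $0.9-o(1)$ over the preprocessing, no set is rich and $S=N(q,r)$. Condition on such an outcome. As $k\le|S|$, the expected number of distinct thin points among the samples is at least $0.9|S|(1-e^{-k/|S|})\ge k/2$. All of them must be drawn.

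Let $Z$ be the number of draws. The selected sets of size below $2m/\eps$ contain at most $2mg$ thin points in total. Any other selected set $X$ has fewer than $\eps|X|$ thin points. While fewer than $|X|/2$ draws have been made from $X$, the next draw from it is thin with probability at most $2\eps$. If $|X|/2$ or more draws are made from $X$, then the number of all its thin points is at most $2\eps$ times the number of these draws. Altogether,
\[
  k/2\le2mg+4\eps\,\Ex Z.
\]
Since $g=o(k)$, we get $\Ex Z=\Omega(ke^{B/100})=\Omega(kn^\delta)$, for $\delta=\rho/(400\ln A)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns union samplers, and its hash family has a polynomially small $p_1$. It does not settle the case of constant $p_1$. In particular, we do not know whether Theorem~\ref{thm:euclid} holds for $c<3$ with $\sigma=0$ and the same exponent $\rho(c)$.
\end{remark}

\end{document}
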